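# THE SHARP LABEL COST OF VERIFYING A CONTAMINATION BUDGET FOR SAFE-PAIR PREDICTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how many verified labels are needed to calibrate a conformal interval at a stated contamination budget. A pool of $n$ scores is believed to contain at most $B_0$ unsafe members. We ask for the conformal rank that this budget justifies, with certainty when the budget is correct, and for coverage $1-\alpha$ whether or not it is correct. Under safe-score exchangeability and exact labels, a ballot-type stopping rule achieves both. When $B_0/n$ is bounded away from 0 and 1, its worst expected cost over pools within budget is $(1+o(1))\sqrt{\pi nB_0/(8(n-B_0))}$ labels. Our main result is a matching lower bound. Among procedures that meet both requirements and verify without looking at the scores, the rule is optimal, up to a factor $1+\varepsilon$ and an additive constant, at every true safe count of at least $\alpha(n-B_0)$. For a single target, looking at the scores asymptotically saves at most a fraction $\alpha$ of the worst within-budget cost. Under an additional joint invariance assumption, the same rule covers any number of targets simultaneously while giving up at most one rank.

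## 1 INTRODUCTION

A perturbation screen typically comes with a list of genes that a given knockdown is expected to leave alone. Prediction intervals for these negative controls are calibrated on earlier interventions that a working graph also regards as harmless. The graph makes mistakes, and each follow-up assay that checks one of its claims is expensive. An analyst may believe that at most a third of the calibration pool is mislabeled, but may not want coverage to depend on that belief.

Anonymous (2027) address this problem with Certified Graph-Local Conformal Prediction (CGLCP). They verify a random sample of fixed size, compute a hypergeometric upper confidence bound on the unsafe count, and use the smallest rank that this certificate permits. Their minimality result is conditional on the certificate. It does not say how many labels coverage itself requires. Their guarantee also concerns one query at a time.

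We formalize the first question through a *contamination budget* $B_0$, and write $M_0=n-B_0$. An oracle who knows that the budget is correct can use roughly the $\alpha M_0$-th largest score as its threshold. We require a procedure to do as well whenever the budget is correct, and to retain coverage when it is not. In a large pool that exactly meets the budget, CGLCP with a fixed certificate-failure probability does not reach this rank even after verifying every member.

It may seem that almost every label must be read, since a pool just within budget closely resembles a pool just outside it. The key observation is that a small violation does little harm. A pool with $M<M_0$ safe members inflates miscoverage by a factor of about $M_0/M$, so it may be accepted with probability $M/M_0$. The ballot theorem supplies a stopping rule with exactly this acceptance probability.

Our contributions, all under safe-score exchangeability and exact verification, are:

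1. We show that *ballot verification* attains the oracle's rank with certainty on every pool within budget, and has finite-sample coverage on every pool. A clean pool costs one label.
2. For $M_0/n$ bounded away from 0 and 1, we find the optimal label cost with its leading constant. At the budget it is $\sqrt{\pi nB_0/(8M_0)}$ for score-blind verification. Ballot verification is essentially optimal in that class at every safe count $M\ge\alpha M_0$, even against competitors tuned to $M$. We also give a single-target lower bound for score-dependent verification.
3. Under a joint invariance assumption, we extend the guarantee to all targets of one test intervention simultaneously. The rank does not depend on the number of targets, and every calibration intervention may be unsafe for some of them.

## 2 RELATED WORK

**Contaminated Calibration.** Asiaee et al. (2026) introduced safe-pair conformal prediction. Anonymous (2027) proved the sharp single-target rank bound and added random verification; theirs is the closest work. Zhang et al. (2026) study the multiplicative level correction under Huber contamination. Bashari et al. (2025) label the largest scores and remove confirmed outliers, with an error bound that depends on the outlier scores. We allow arbitrary unsafe scores and ask for the minimal number of labels.

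**Sequential Verification.** Our Lemma 1 is a form of the ballot theorem of Takács (1967). Its inequality half is closely related to the exchangeable Markov inequalities of Ramdas & Manole (2023), which Gasparin et al. (2025) use to combine exchangeable p-values. We claim no novelty for that lemma. What is new is its use for calibration and the optimality of the resulting stopping rule. Anthony & Salehzadeh Nobari (2026) give rate-optimal label bounds for finite-population certificates when no errors are present, and Agrawal et al. (2025) bound the stopping times of power-one tests. Both fix an error probability, whereas our permitted acceptance probability rises to one at the boundary. Our lower bound compares a population with two alternatives on opposite sides of it, an idea that goes back to Hoeffding (1960).

**Simultaneous Prediction and Cellwise Errors.** Calibrating on a coordinatewise maximum is standard for clean data (Diquigiovanni et al., 2022). Sparse errors in each coordinate can, however, contaminate every observation (Alqallaf et al., 2009). Peng et al. (2025) treat cellwise outliers in test features. Braun et al. (2025) calibrate on incomplete responses, with a finite-sample guarantee for the observed coordinates. We cover the full test vector under a fixed, unknown pattern of unsafe calibration cells. Our use of one random order for all targets is borrowed from min-wise sampling (Broder, 1997).

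## 3 PROBLEM SETUP

### 3.1 The score table

Index the calibration interventions by $a\in[n]$, the test intervention by $0$, and the targets by $j\in[m]$. Every test pair $(0,j)$ is safe. Each pair has a finite score $R_{aj}\ge0$, such as an absolute residual. A threshold $q_j\in[0,\infty]$ defines an interval that covers target $j$ exactly when $R_{0j}\le q_j$.

Let $G_j\subseteq[n]$ be the fixed, unknown set of interventions that are safe for target $j$. Put $M_j=|G_j|$ and $S_a=\{j:a\in G_j\}$. Scores with $a\notin G_j$ are arbitrary and may depend on all other scores. We drop $j$ when $m=1$, and write $[x]_+=\max(x,0)$.

**Assumption 1 (Safe-score exchangeability).** *For each $j$, the scores $(R_{aj}:a\in G_j\cup\{0\})$ are exchangeable.*

**Assumption 2 (Row replacement).** *For each $a$, replacing $(R_{aj})_{j\in S_a}$ by $(R_{0j})_{j\in S_a}$ leaves the joint law of all safe calibration scores unchanged.*

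**Assumption 3 (Exact verification).** *Verifying $(a,j)$ costs one label and reveals whether $a\in G_j$. The procedure's random seed is independent of the scores.*

**Remark 1.** Assumption 1 is the score assumption of CGLCP, and for $m=1$ it implies Assumption 2. Both hold if the rows are independent and the safe entries of each row have the same joint law as the corresponding entries of the test row. Target-specific pools are included: give each pair excluded by the working graph the score zero, and treat it as unsafe.

### 3.2 Matching a contamination budget

Fix $\alpha\in(0,1)$ and a budget $1\le B_0<n$. Set

$$M_0=n-B_0,\qquad p=M_0/n,\qquad \bar p=1-p,\qquad k=\lfloor\alpha M_0\rfloor,$$

and assume $k\ge1$. Let $\widehat q$ be the $k$-th largest of the calibration row maxima $\max_jR_{aj}$, $a\in[n]$.

For $m=1$, Theorem 1 of Anonymous (2027) shows that the best deterministic order statistic for an oracle who knows $M\ge M_0$ is the $k^\circ$-th largest, where $k^\circ=\lfloor\alpha(M_0+1)\rfloor$. Note that $k^\circ\in\{k,k+1\}$.

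A *procedure* sees the calibration scores, verifies pairs adaptively, and returns thresholds $q_1,\dots,q_m$. We call it:

- *valid* if $\mathbb P\{R_{0j}\le q_j\text{ for all }j\}\ge1-\alpha$ for all safe sets and all score laws satisfying the assumptions;
- *budget-matching* if, for every score table and all safe sets, $q_j\le\widehat q$ almost surely for each $j$ with $M_j\ge M_0$;
- *score-blind* if its choices of what to verify and when to stop depend only on its seed and earlier labels.

A score-blind procedure may still use the scores in any way to set its thresholds. Verification in CGLCP is score-blind.

## 4 SHARP EFFECT OF CONTAMINATION ACROSS TARGETS

**Theorem 1 (Simultaneous contaminated-rank bound).** *Under Assumption 2, for any rank $1\le k\le n$,*

$$\mathbb E\,\Big|\bigcup_{j:\,R_{0j}>\widehat q}G_j\Big|\le k. \tag{1}$$

*In particular, if every $M_j\ge M\ge1$, then $\mathbb P\{\max_jR_{0j}>\widehat q\}\le k/M$.*

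The single-target bound is $k/(M+1)$. Covering arbitrarily many targets therefore costs one calibration point, even if $\bigcap_jG_j$ is empty.

**Proposition 1 (Limits of Theorem 1).**

*(a) For $1\le M\le n$ there is a model satisfying Assumptions 1–2, with $m=n$ and all $M_j=M$, in which*

$$\mathbb P\{\max_jR_{0j}>\widehat q\}=\frac{\mathbb E\min\{k,\mathrm{Bin}(n+1,M/n)\}}{M+M/n}.$$

*(b) Let $m=n+1$ and let all pairs be safe. For any procedure with almost surely finite thresholds and any $\varepsilon>0$, some law satisfying Assumption 1 gives simultaneous coverage below $\varepsilon$.*

With $k=1$ and $n\to\infty$, part (a) gives $(1-e^{-M})/M$. Hence the denominator $M$ in Theorem 1 cannot be replaced by $M+\theta$ for any fixed $\theta>0$. Part (b) shows that Assumption 1 alone is insufficient.

## 5 BALLOT VERIFICATION

### 5.1 The stopping rule

Draw a uniform permutation $\sigma$ of $[n]$ and an independent $U\sim\mathrm{Unif}(0,1)$. Use the same $(\sigma,U)$ for all targets. For target $j$, verify $(\sigma_1,j),(\sigma_2,j),\dots$, and let $X_s$ count the safe labels among the first $s$. Stop at the first $s\ge1$ at which either condition below holds.

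- **Accept** if $X_s\ge p\,(s-U)$, and return $q_j=\widehat q$.
- **Reject** if $s-X_s>B_0$, and return $q_j=\infty$.

The acceptance inequality implies $s-X_s\le\bar ps+pU<B_0+1$, so it cannot hold at or after rejection. One of the two conditions holds by $s=n$. The threshold $\widehat q$ is computed from all columns, including rejected ones.

**Lemma 1 (Ballot identity).** *For a target with $M$ safe members and $1\le s\le n$,*

$$\mathbb P\{\text{not accepted by step }s\}=\frac{\mathbb E[ps-X_s]_+}{ps}. \tag{2}$$

*In particular, the target is accepted with probability $\min(1,M/M_0)$.*

### 5.2 End-to-end coverage and cost

Let $c_M$ be the expected number of labels that the rule uses on a target with $M$ safe members, and put $\mu=M/n$.

**Theorem 2 (End-to-end coverage).** *Under Assumptions 1–3, ballot verification is valid, budget-matching and score-blind for every $m$. For $m=1$ it remains valid with the oracle rank $k^\circ$ in place of $k$. Its cost is nonincreasing on $M\ge M_0$, and*

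$$c_M\le1+\frac\pi4\sqrt{\frac{\bar p}{p}}\,\frac{n}{\sqrt{n-1}}\qquad(M\ge M_0), \tag{3}$$

$$c_M\le1+\frac{[M_0-M]_+}{p}+\frac{\mu(1-\mu)}{2p\,|\mu-p|}\qquad(M\ne M_0). \tag{4}$$

Because coverage is simultaneous, it also holds for targets selected after seeing the data.

**Remark 2.** The shared order matters. Take $m$ identical columns with $G_j=\{1\}$, independent uniform scores in rows 0 and 1, and zeros elsewhere. With independent copies of $(\sigma,U)$, some target is accepted with probability tending to one as $m\to\infty$. The limiting miscoverage is then at least $1/2$.

**Remark 3.** Large unsafe scores can inflate $\widehat q$. Any score verified to be unsafe may be reset to zero, even if it was checked because it was large. The proof of Theorem 2 is unchanged.

### 5.3 Comparison at the CGLCP simulation parameters

The main simulation of Anonymous (2027) uses $n=60$, $\alpha=0.1$, certificate-failure probability $\rho=0.02$, and 30 labels. With $\beta=(\alpha-\rho)/(1-\rho)$ we have $\lfloor61\beta\rfloor=4$. The CGLCP threshold is therefore never below the fourth largest score, whatever the audit finds.

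Ballot verification with $B_0=20$ returns the fourth largest score with certainty whenever at most 20 members are unsafe. By (3), it then uses fewer than 5.4 labels on average. By (4), it uses fewer than 2.7 when at most 15 are unsafe. With 24 unsafe members, it is still valid and is finite with probability 0.9.

The same rank, applied to row maxima, covers any number of targets under Assumption 2. A Bonferroni correction of CGLCP returns only infinite intervals once $m\ge7$.

## 6 MINIMAL VERIFICATION COST

In this section $\alpha$ is fixed and $p\in[p_0,1-p_0]$ for a fixed $p_0>0$.

Let $c_M^*$ be the infimum of the expected number of labels over all valid, budget-matching, score-blind procedures for one target, when $G$ is a uniformly random $M$-subset of $[n]$. The infimum is taken separately for each $M$, so a competitor may be tuned to the true safe count. Theorem 2 gives $c_M^*\le c_M$. With $v=p\bar pn$, define

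$$\Psi(d)=\frac12\int_0^\infty e^{-r}\left(\sqrt{d^2+2vr}-d\right)dr. \tag{5}$$

**Theorem 3 (Optimality at each safe count).**

*(a) If $n\to\infty$ and $M-M_0=o(n)$, then $c_M\sim c_M^*\sim\Psi(M-M_0)/p$. In particular,*

$$\max_{M\ge M_0}c_M\ \sim\ c^*_{M_0}\ \sim\ \sqrt{\frac{\pi nB_0}{8M_0}}. \tag{6}$$

*(b) For every $\varepsilon>0$ there is $C=C(\varepsilon,\alpha,p_0)$ such that $c_M\le(1+\varepsilon)c_M^*+C$ for all $n$ and all $M\ge k$.*

*(c) If the $G_j$ are independent uniform subsets of sizes $M_j$, every valid, budget-matching, score-blind procedure for $m$ targets uses at least $\sum_jc^*_{M_j}$ labels in expectation.*

Formula (5) describes the whole transition around the budget. With $d$ spare safe members and $\sqrt n\ll d\ll n$, the optimal cost is about $B_0/(2d)$. With a deficit of the same size, it is about $d/p$.

Score-dependent verification can improve (6) only slightly.

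**Theorem 4 (Score-dependent verification).** *Let $m=1$ and $n\to\infty$. Every valid, budget-matching procedure uses, on some score table and some safe set of size $M_0$, an expected number of labels at least*

$$(1-o(1))\sqrt{(1-\alpha)(1-\alpha p)}\ \sqrt{\frac{\pi nB_0}{8M_0}}. \tag{7}$$

*The bound persists if validity is required only when the safe and test scores are exchangeable conditionally on the unsafe scores. In that model, a valid, budget-matching procedure attains (7), up to a factor $1+o(1)$, as its worst expected cost over $M\ge M_0$.*

The factor $\sqrt{(1-\alpha)(1-\alpha p)}$ is at least $1-\alpha$.

## 7 DISCUSSION

Marginal coverage does not require a confident statement about the unsafe count. It only requires that a pool be rejected with probability proportional to its safe-count deficit. This makes the oracle rank available for order $\sqrt n$ labels at the budget, and for a bounded number of labels well inside it.

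The lower bounds concern procedures that meet the budgeted rank with certainty. A pool that exceeds the budget by a fixed fraction then costs order $n$ labels. Capping the audit at $s$ labels and abstaining when undecided avoids this cost and preserves validity. By (2), a target within budget is then lost with probability at most $\frac12\sqrt{\bar p/(ps)}$.

The budget must be chosen in advance. CGLCP adapts its rank to the audit, so it can be narrower on a pool much cleaner than the budget, and it can be finite on a pool that we reject. Noisy labels and simultaneous coverage over several test interventions are not treated here.

## A PROOFS

### A.1 Proof of Theorem 1

Let $W_a=\max_{j\in S_a}R_{aj}$ and $W_a'=\max_{j\in S_a}R_{0j}$, with $\max\emptyset=-\infty$. Let $q^\circ$ be the $k$-th largest $W_a$. Then $q^\circ\le\widehat q$, so the union in (1) is contained in

$$H=\{a:W_a'>q^\circ\}.$$

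At most $k-1$ of the $W_b$ exceed $q^\circ$. By Assumption 2,

$$\mathbb P\{a\in H\}\le\mathbb P\big\{\#\{b\ne a:W_b\ge W_a'\}<k\big\}=\mathbb P\big\{\#\{b\ne a:W_b\ge W_a\}<k\big\}.$$

At most $k$ indices $a$ satisfy the last event, as is seen by considering the one with the smallest $W_a$. Summing over $a$ gives $\mathbb E|H|\le k$. If all $M_j\ge M$, any miss forces $|H|\ge M$, and Markov's inequality gives the second claim. ∎

### A.2 Proof of Proposition 1

(a) Let $G_j=\{j,\dots,j+M-1\}$ modulo $n$, so that each row is safe for $M$ targets. Independently in each row, including row 0, put a $\mathrm{Unif}(0,1)$ score in one uniformly chosen column and zero elsewhere. Then reset all unsafe scores to zero. The assumptions hold by Remark 1.

Given that the nonzero test score is $1-x$, each calibration row maximum reaches it independently with probability $\mu x$, where $\mu=M/n$. The miss probability is therefore $\int_0^1\mathbb P\{\mathrm{Bin}(n,\mu x)<k\}\,dx$. Now use

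$$\frac{d}{dy}\,\mathbb E\min\{k,\mathrm{Bin}(n+1,y)\}=(n+1)\,\mathbb P\{\mathrm{Bin}(n,y)<k\}.$$

(b) Index rows and columns by $\mathbb Z_{n+1}$. Let $J$ and $Y$ be independent and uniform on $\mathbb Z_{n+1}$ and $\mathbb Z_L$. Column $j$ has one nonzero entry, in row $j-J$. Its value is $u_{Y_j}$, where $Y_j=Y+\mathbf 1\{j=J\}$ modulo $L$. For each $j$, the index $Y_j$ is independent of $J$, so the column is exchangeable.

When $Y=y$, the calibration table is one of $n+1$ tables with entries in $\{0,u_y\}$. Start from $u_0=1$. For $y<L-1$, choose $u_{y+1}$ so that, on each of these tables, it exceeds all returned thresholds with probability at least $1-1/L$. The test row contains $u_{Y+1}$, so simultaneous coverage is at most $2/L$. ∎

### A.3 Proof of Lemma 1

Put $D_i=pi-X_i$. The target is not accepted by step $s$ exactly when $\min_{1\le i\le s}D_i>pU$. Since $D_1\le p$, this has probability $[\min_{1\le i\le s}D_i]_+/p$ given $\sigma$.

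The law of the first $s$ increments is invariant under cyclic shifts. It therefore suffices to show that the sum of $[\min_{1\le i\le s}D_i]_+$ over the $s$ shifts equals $[D_s]_+$.

If $D_s\le0$, every term is zero. Otherwise, extend the first $s$ increments periodically and put $F_l=\min_{i\ge l}D_i$. Then

$$\Big[\min_{1\le i\le s}(D_{l+i}-D_l)\Big]_+=[F_{l+1}-D_l]_+=F_{l+1}-F_l.$$

The sum over $l=0,\dots,s-1$ is $F_s-F_0=D_s$. This proves (2). Taking $s=n$ gives the acceptance probability. ∎

### A.4 Proof of Theorem 2

**Coverage.** The rule is score-blind, and it is budget-matching by Lemma 1.

For fixed $(\sigma,U)$, if the rule accepts a safe set, then it accepts every superset. If target $j$ is missed, then $G_j$ is accepted and $G_j\subseteq H$, where $H$ is the set from A.1. Hence the rule would accept $H$. The set $H$ is independent of $(\sigma,U)$, so Lemma 1 gives

$$\mathbb P\{\text{some miss}\}\le\mathbb E|H|/M_0\le k/M_0\le\alpha.$$

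For $m=1$, define $q^\circ$ with rank $k^\circ$. Exchangeability gives $\mathbb P\{R_0>q^\circ\}\le k^\circ/(M+1)$. By independence, the miss probability is at most

$$\min(1,M/M_0)\,\frac{k^\circ}{M+1}\le\frac{k^\circ}{M_0+1}\le\alpha.$$

**Cost.** Summing (2) gives

$$c_M\le1+\frac1p\sum_{s=1}^{n-1}\frac{\mathbb E[ps-X_s]_+}{s}, \tag{8}$$

with equality when $M\ge M_0$. The right side is nonincreasing in $M$.

At $M=M_0$, the variable $ps-X_s$ is centered with variance $p\bar ps(n-s)/(n-1)$. Its expected positive part is at most half its standard deviation. Since $\sum_{s<n}\sqrt{(n-s)/s}\le\pi n/2$, we obtain (3).

For (4) we use three classical facts.

- A convex function of a sample sum has no larger expectation without replacement than with replacement (Hoeffding, 1963, Theorem 4).
- A random walk $(Z_s)$ with i.i.d. integrable steps and $Z_0=0$ satisfies $\mathbb E\sup_{s\ge0}Z_s=\sum_{s\ge1}\mathbb E[Z_s]_+/s$ (Spitzer, 1956).
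- If the steps have mean $-\Delta<0$ and variance $w$, then $\mathbb E\sup_sZ_s\le w/(2\Delta)$ (Kingman, 1962).

For $\mu>p$, these bound the sum in (8) by $\mu(1-\mu)/(2(\mu-p))$. For $\mu<p$, they give

$$\sum_{s=1}^{n-1}\frac{\mathbb E[X_s-ps]_+}{s}\le\frac{\mu(1-\mu)}{2(p-\mu)}, \tag{9}$$

and we use $\mathbb E[ps-X_s]_+=(p-\mu)s+\mathbb E[X_s-ps]_+$. ∎

### A.5 Asymptotic cost of ballot verification

**Lemma 2.** *In the setting of Section 6, if $d=M-M_0=o(n)$, then $c_M\le(1+o(1))\Psi(d)/p$.*

*Proof.* Passing to subsequences, assume $d/\sqrt v\to z\in[-\infty,\infty]$. If $z=\infty$, then $\Psi(d)\sim v/(2d)\to\infty$. If $z=-\infty$, then $\Psi(d)\sim|d|$. In both cases (4) gives the claim.

Let $z$ be finite, and let $Z$ be standard normal. For $t\in(0,1)$ and $s=\lceil tn\rceil$, the hypergeometric central limit theorem gives

$$\frac{n}{\sqrt v}\cdot\frac{ps-X_s}{s}\ \Rightarrow\ \sqrt{\frac{1-t}{t}}\,Z-z.$$

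The $L^2$ norm of the left side is $O(t^{-1/2})$, uniformly in $n$ and $t$. So the expected positive parts converge, and dominated convergence yields

$$\frac1{\sqrt v}\sum_{s<n}\frac{\mathbb E[ps-X_s]_+}{s}\ \to\ \int_0^1\mathbb E\Big[\sqrt{\tfrac{1-t}{t}}\,Z-z\Big]_+dt. \tag{10}$$

For uniform $t$, the variable $u=t/(1-t)$ has density $(1+u)^{-2}=\int_0^\infty e^{-r}\,re^{-ru}\,dr$. It is thus exponential with a random rate $r\sim\mathrm{Exp}(1)$.

Given $r$, the variable $Z/\sqrt u$ has the law of $\sqrt r\,\xi$, where $\xi$ is Student's $t$ with two degrees of freedom. From $\mathbb P\{\xi>x\}=\frac12(1-x/\sqrt{2+x^2})$ we get

$$\mathbb E[\sqrt r\,\xi-z]_+=\tfrac12\big(\sqrt{z^2+2r}-z\big).$$

The limit in (10) therefore equals $\lim\Psi(d)/\sqrt v$, and (8) finishes the proof. ∎

### A.6 A lower bound for sampling from an urn

An *urn rule* draws labels without replacement from $n$ members and stops after $T$ draws, possibly using an independent seed. We say that it *rejects* if it has seen more than $B_0=n-M_0$ unsafe labels, and *accepts* otherwise. Write $\mathbb P_K$ for probabilities when $K$ members are safe. We define $X_s$ for all $s\le n$ by continuing to draw after $T$.

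**Lemma 3.** *Let $n\to\infty$ with $p=M_0/n$ bounded away from 0 and 1. Let $A\asymp n$, and let $c,\epsilon_0>0$ be fixed. Suppose that an urn rule satisfies*

$$\mathbb P_{M_0-h}\{\text{reject}\}\ge\frac{h-c}{A}\qquad\text{for all integers }0\le h\le\epsilon_0n. \tag{11}$$

*If $M=M_0+d$ with $d=o(n)$, then $\mathbb E_MT\ge(1-o(1))\,n\Psi(d)/A$.*

The proof bounds a Laplace transform of the stopping time and then integrates that bound.

*Proof.* Fix $\eta\in(0,1/2)$ and put $\zeta=\lfloor(1-\eta)n\rfloor$. All $o(\cdot)$ terms may depend on $\eta$, and are uniform over $r\in[\eta,1/\eta]$ and $s\le\zeta$.

**Step 1: two alternatives.** Let $g(r)=\sqrt{d^2+2vr}-d$. For $r\in[\eta,1/\eta]$, put

$$h=\big\lfloor\sqrt{d^2+2vr}\big\rfloor,\qquad\lambda=\frac{h-d}{2h}.$$

Since $v\asymp n$ and $d=o(n)$, we have $h=o(n)$ and $h-|d|\to\infty$. For large $n$, it follows that $\lambda\in(0,1)$ and

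$$M=\lambda(M_0-h)+(1-\lambda)(M_0+h),\qquad h^2-d^2\le2vr,\qquad\lambda(h-c)=(1+o(1))\frac{g(r)}2. \tag{12}$$

**Step 2: likelihood comparison.** Consider a label sequence with $x$ safe and $y$ unsafe entries, and put $s=x+y$. Call it *regular* if $s\le\zeta$ and $|x-ps|\le|d|+n^{2/3}$. Define its weighted length by

$$t=\frac{\bar p}{p}\,x+\frac{p}{\bar p}\,y.$$

A regular sequence has $t=s+o(n)$. For large $n$ it also has $y<B_0$, so stopping on it is an acceptance.

The probability of the sequence under $\mathbb P_K$ is $e^{\ell(K)}(n-s)!/n!$, where

$$\ell(K)=\sum_{i=0}^{x-1}\log(K-i)+\sum_{i=0}^{y-1}\log(n-K-i).$$

For a regular sequence and real $K\in[M_0-h,M_0+h]$, we have $K-x\sim p(n-s)$ and $n-K-y\sim\bar p(n-s)$. Using $u^{-2}\le(u-1)^{-1}-u^{-1}$ and telescoping,

$$-\ell''(K)\le\frac{x}{K(K-x)}+\frac{y}{(n-K)(n-K-y)}\le\frac{\gamma\,t}{v\,(n-s)},$$

where $\gamma=1+o(1)$ can be taken at least 1 and independent of $r$ and of the sequence.

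Expand $\ell$ around $M$. The linear terms cancel by (12), and the two-point distribution has variance $h^2-d^2$. Thus

$$\lambda\ell(M_0-h)+(1-\lambda)\ell(M_0+h)\ge\ell(M)-\frac{\gamma rt}{n-s}.$$

By the weighted AM–GM inequality, every regular sequence $w$ satisfies

$$\lambda\mathbb P_{M_0-h}(w)+(1-\lambda)\mathbb P_{M_0+h}(w)\ge\mathbb P_M(w)\,e^{-\gamma rt/(n-s)}. \tag{13}$$

**Step 3: summing over stopped sequences.** Let $t_s$ be the weighted length of the first $s$ draws. Let $E$ be the event that $|X_s-ps|\le|d|+n^{2/3}$ for all $s\le n$. Hoeffding's inequality gives $\mathbb P_M(E^c)\le2ne^{-2n^{1/3}}$.

Multiply (13) by the probability, over the seed, that the rule stops exactly at the end of $w$. This factor does not depend on $K$. Sum over regular $w$. By (11), the left side is at most $1-\lambda(h-c)/A$. Hence

$$\frac{\lambda(h-c)}{A}\le\mathbb E_M\Big[1-\mathbf 1_{E\cap\{T\le\zeta\}}\,e^{-\gamma rt_T/(n-T)}\Big]. \tag{14}$$

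**Step 4: integrating.** Multiply (14) by $e^{-r}$ and integrate over $[\eta,1/\eta]$.

The function $g$ is nonnegative, increasing and concave. Therefore $g(r)\le\max(1,r)g(1)$ and $\Psi(d)\ge g(1)/(2e)\to\infty$. By (12), the integrated left side is at least $(1-\delta_\eta-o(1))\Psi(d)/A$, where $\delta_\eta$ depends only on $\eta$ and tends to 0 with it.

On the right side, the integrand is nonnegative, so we may extend the integral to $(0,\infty)$. On $E\cap\{T\le\zeta\}$ the result is

$$\frac{\gamma t_T}{n-T+\gamma t_T}\le(1+o(1))\frac{t_T}{n}.$$

On $E\cap\{T>\zeta\}$ the result is $1$, which is at most $(1+o(1))\,t_\zeta/((1-\eta)n)$. Consequently,

$$(1-\delta_\eta-o(1))\frac{\Psi(d)}A\le(1+o(1))\frac{\mathbb E_M\,t_{T\wedge\zeta}}{(1-\eta)n}+\mathbb P_M(E^c). \tag{15}$$

**Step 5: from weighted length to labels.** After $s$ draws, the next label is safe with conditional probability $\pi_s=(M-X_s)/(n-s)$. On $E$, we have $\pi_s=p+o(1)$ for $s<\zeta$. Thus

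$$\mathbb E_M\,t_{T\wedge\zeta}=\sum_{s=0}^{\zeta-1}\mathbb E_M\Big[\mathbf 1\{T>s\}\Big(\frac{\bar p}{p}\pi_s+\frac p{\bar p}(1-\pi_s)\Big)\Big]\le(1+o(1))\,\mathbb E_MT+O(n)\,\mathbb P_M(E^c).$$

Substitute this into (15) and multiply by $n$. The terms $n\mathbb P_M(E^c)$ vanish, while $n\Psi(d)/A\to\infty$. Hence

$$\liminf\frac{\mathbb E_MT}{n\Psi(d)/A}\ge(1-\eta)(1-\delta_\eta).$$

Let $\eta\to0$. ∎

### A.7 Proof of Theorem 3

**Reduction to an urn.** Take any valid, budget-matching procedure for one target. We may assume that it never verifies a pair twice. Say that it accepts if it stops with a set $D$ of at most $B_0$ members verified unsafe.

An accepting run is identical to the run with the same seed and scores on the safe set $[n]\setminus D$, which is within budget. There are finitely many sets $D$. So, for every score table and safe set, acceptance implies $q\le\widehat q$ almost surely.

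For $K\ge k-1$, consider the following model. The safe set is a uniform $K$-subset of $[n]$. Among the $K+1$ safe and test scores, a uniformly chosen $k$ equal one. All other scores equal zero. Given the safe set, Assumption 1 holds.

The event $R_0=1$ has probability $k/(K+1)$. On this event $\widehat q=0$, so acceptance causes a miss. Validity therefore gives

$$\mathbb P_K\{\text{accept}\mid R_0=1\}\le\frac{K+1}{A},\qquad A=\frac k\alpha\in\Big(M_0-\frac1\alpha,\ M_0\Big]. \tag{16}$$

For a score-blind procedure, acceptance is independent of $R_0$. Moreover, the successive labels are draws without replacement, because the safe set is uniform. The procedure is thus an urn rule. By (16), it satisfies the inequality in (11) with $c=1+1/\alpha$ for all $0\le h\le M_0-k+1$.

**Part (a).** Since $n/A\sim1/p$, Lemma 3 gives $c_M^*\ge(1-o(1))\Psi(M-M_0)/p$. Lemma 2 and $c_M^*\le c_M$ give the other direction. Equation (6) follows from $\Psi(0)=\sqrt{\pi v/8}$ and the monotonicity in Theorem 2.

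**Part (b).** Suppose the claim fails. Then there is a sequence with $M\ge k$ along which $c_M-(1+\varepsilon)c_M^*\to\infty$. Necessarily $n\to\infty$. Pass to a subsequence along which $\mu-p$ converges. A positive limit makes $c_M$ bounded by (4). A zero limit contradicts part (a).

Suppose the limit is negative. Let $N$ be the position of the $(B_0+1)$-th unsafe draw. Then $N\le n$, and $N/n-\bar p/(1-\mu)\to0$ in probability by Hoeffding's inequality. Every competitor rejects with probability at least $1-\mu/p-o(1)$, and rejection requires at least $N$ labels. Hence

$$c_M^*\ge\Big(1-\frac\mu p\Big)\frac{n\bar p}{1-\mu}-o(n). \tag{17}$$

Ballot verification rejects with probability exactly $1-\mu/p$, and does so at time $N$. By Lemma 1, it accepts after step $s\ge1$ with probability $\mathbb E[X_s-ps]_+/(ps)$. By (9), accepting runs therefore contribute $O(1)$ to its cost. So $c_M$ equals the main term of (17) up to $o(n)$. That term has order $n$, which is a contradiction.

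**Part (c).** Fix $j$. Build a single-target procedure by placing its input in column $j$, setting all other columns to zero, and simulating their safe sets from the seed. The enlarged model satisfies Assumptions 1–2, and its row maxima are the input scores.

The new procedure is thus valid, budget-matching and score-blind. It uses at least $c^*_{M_j}$ labels of column $j$ in expectation. By score-blindness, this expectation does not depend on the scores. Sum over $j$. ∎

### A.8 Proof of Theorem 4

Put $n'=n-k+1$ and $M_0'=M_0-k+1$. Then $n'-M_0'=B_0$, $n'\sim(1-\alpha p)n$ and $M_0'\sim(1-\alpha)M_0$.

**Lower bound.** Inequality (16) did not use score-blindness. Its model has constant unsafe scores, so it also belongs to the restricted class in the theorem.

Condition on $R_0=1$. The set $I$ of calibration members with score one is a uniform $(k-1)$-subset, whatever $K$ is. Given $I$, the other safe members form a uniform $(K-k+1)$-subset of the remaining $n'$.

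Treat $I$ as part of the seed, and do not count labels from $I$, which are all safe. This gives an urn rule with parameters $(n',M_0')$. By (16), it satisfies (11) with the same $A$ and $c$. Lemma 3 with $d=0$ bounds its expected cost below by

$$(1-o(1))\,\frac{n'}{A}\sqrt{\frac{\pi M_0'B_0}{8n'}},$$

which is (7). Some score table and safe set cost at least this average.

**Upper bound.** With probability $(k-1)/M_0$, return $\widehat q$ without verifying. Otherwise, set aside the $k-1$ largest scores, breaking ties by index, and run ballot verification on the other $n'$ members with budget $B_0$. Return the original $\widehat q$ on acceptance and $\infty$ on rejection.

This procedure is budget-matching. By (6), its worst expected cost within budget is at most

$$(1+o(1))\,\frac{M_0'}{M_0}\sqrt{\frac{\pi n'B_0}{8M_0'}},$$

which matches (7). If $M'$ of the remaining members are safe, Lemma 1 shows that it returns $\widehat q$ with probability at most $(k-1+M')/M_0$.

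For validity, condition on the unsafe scores and on the multiset of the $M+1$ safe and test scores. Call one of these $M+1$ entries *high* if at most $k-1$ of the other $n$ scores are at least as large. Let $b\le\min(k,M+1)$ be the number of high entries. Then $R_0>\widehat q$ exactly when the test entry is high, which has probability $b/(M+1)$.

At most $k$ of the $n+1$ scores reach the smallest high value. So when the test entry is high, the other $b-1$ high entries are among those set aside, and $M'\le M-b+1$. The miss probability is therefore at most

$$\frac{b\,(M+k-b)}{(M+1)M_0}\le\frac{k}{M_0}\le\alpha,$$

because $k(M+1)-b(M+1+k-b)=(k-b)(M+1-b)\ge0$. ∎
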